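\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\fX}{\mathfrak X}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\retr}{\operatorname{retr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of the diffusion approximation of RSGD]
{A short proof of the diffusion approximation of Riemannian stochastic
gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Riemannian stochastic gradient descent; stochastic modified flow;
weak error; Duhamel formula}
\subjclass[2020]{Primary 62L20; Secondary 58J65, 65K05}

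\begin{abstract}
Gess, Kassing and Rana proved that Riemannian stochastic gradient descent is
approximated by the gradient flow to weak order $1$, and by the Riemannian
stochastic modified flow to weak order $2$. We give a short proof of both
results, in which order $2$ is deduced from order $1$ by Duhamel's formula.
Only the deterministic flow is differentiated. Derivative bounds for Markov
semigroups, It\^o--Taylor expansions and embeddings are not needed. The proof
works on any complete manifold, provided, for order $2$, that the diffusion
does not explode. This includes hyperbolic space, where the order $2$
approximation had been left open.
\end{abstract}

\maketitle

\section{Introduction}

Consider the task of minimizing a function $f:M\to\R$ on a complete, connected
Riemannian manifold, such as a Stiefel manifold, a product of spheres or a
hyperbolic space, when only random estimates of its gradient are available. The
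standard algorithm is Riemannian stochastic gradient descent (RSGD)
\cite{Bon13}. Gess, Kassing and Rana \cite{GKR} quantified how well two
continuous time models describe this algorithm for small learning rates. The
purpose of this article is to give a simpler proof of their two theorems.

We first recall their setting; function spaces and further notation are
collected in Appendix~\ref{sec:notation}. Let $(\Xi,\mathcal G,\vartheta)$ be a
probability space with separable $L^2(\vartheta)$, and let
$\grad\tilde f(x,\xi)\in T_xM$ be jointly measurable and square integrable in
$\xi$, with mean $\grad f(x)$. We abbreviate
\[
 F:=-\grad\tilde f,\qquad V:=-\grad f=\E_\vartheta[F],\qquad \bar G:=F-V .
\]
Given a learning rate $\eta>0$, a retraction $\retr:TM\to M$ and independent
samples $\xi_1,\xi_2,\dots$ from $\vartheta$, the \emph{RSGD scheme}
$Z_n=Z_n^\eta(x)$ is
\[
 Z_0=x,\qquad Z_n=\retr_{Z_{n-1}}\bigl(\eta F(Z_{n-1},\xi_n)\bigr).
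\]
The first model is the \emph{gradient flow}, given by
$\dot z_t(x)=V(z_t(x))$ and $z_0(x)=x$. The second is the \emph{Riemannian
stochastic modified flow} (RSMF) $X_t=X_t^\eta(x)$, which solves the
Stratonovich equation
\begin{equation}\label{eq:SDE}
 dX_t=B(X_t)\,dt+\sqrt\eta\int_\Xi\bar G(X_t,\xi)\circ W(d\xi,dt),
 \qquad X_0=x .
\end{equation}
Here $W$ is a cylindrical Wiener process on $L^2(\vartheta)$ and
\begin{equation}\label{eq:B}
 B:=V-\frac\eta2\bigl(\nabla_VV+\E_\vartheta[\nabla_{\bar G}\bar G]\bigr).
\end{equation}
Informally, the results read as follows.

\begin{theorem}[see Theorem~\ref{thm:order1}]
For sufficiently regular $\retr$, $\grad\tilde f$ and $g$, uniformly in
$x\in M$ and $n\eta\le T$,
\[
 \E[g(Z_n^\eta(x))]=g(z_{n\eta}(x))+\cO(\eta).
\]
\end{theorem}

\begin{theorem}[see Theorem~\ref{thm:order2}]
Suppose that the RSMF does not explode. For sufficiently regular $\retr$,
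$\grad\tilde f$ and $g$, uniformly in $x\in M$ and $n\eta\le T$,
\[
 \E[g(Z_n^\eta(x))]=\E[g(X^\eta_{n\eta}(x))]+\cO(\eta^2).
\]
\end{theorem}

The precise versions contain Theorems~3.1 and~5.1 of \cite{GKR}, and no result
of that paper is used to prove them. To explain the argument, we introduce the
operators
\begin{gather*}
 Q\varphi(x):=\E_\vartheta\bigl[\varphi(\retr_x(\eta F(x,\xi)))\bigr],\\
 S_t\varphi(x):=\varphi(z_t(x)),\qquad
 P_t\varphi(x):=\E[\varphi(X_t^\eta(x))].
\end{gather*}
All three are contractions for the supremum norm, and
$\E[\varphi(Z_n^\eta(x))]=Q^n\varphi(x)$. We also set
\begin{equation}\label{eq:A}
 A\varphi:=\tfrac12\bigl(\E_\vartheta[\nabla^2\varphi(F,F)]-VV\varphi\bigr).
\end{equation}

In \cite{GKR}, $Q$ is compared directly with $P_\eta$. This takes an iterated
It\^o--Taylor expansion and bounds on four derivatives of $P_tg$. These bounds
enter as a hypothesis on $M$, which is verified for a class of submanifolds of
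$\R^N$ by extending the coefficients to $\R^N$ and appealing to the Euclidean
regularity theory of SDEs.

Instead, we regard the scheme and the diffusion as the same perturbation of the
gradient flow. Indeed, $Q=S_\eta+\eta^2A+\cO(\eta^3)$, and the RSMF has
generator $V+\eta A$. Subtracting the two resulting Duhamel formulas gives, for
$t=n\eta$,
\[
 (Q^n-P_t)g=\eta\int_0^t\bigl(Q^{\lfloor s/\eta\rfloor}-P_s\bigr)AS_{t-s}g\,ds
 +\cO(\eta^2).
\]
The integrand is again a weak error. It is $\cO(\eta)$, because both processes
agree with the gradient flow to order $1$. This already proves order $2$.

Apart from the formulas of Taylor and It\^o, the only input is a bound on the
derivatives of $S_tg$, which order $1$ requires in any case. We obtain it for
all derivatives by one induction. No curvature assumption is needed, since the
curvature only appears with $V$ as one of its arguments, and is then controlled
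by $\nabla^2V$.

Section~\ref{sec:retr} expands one step of RSGD. Section~\ref{sec:order1}
contains the flow estimate and the order $1$ theorem. Section~\ref{sec:SDE}
gives Duhamel's formula for the RSMF, and Section~\ref{sec:order2} proves the
order $2$ theorem. Section~\ref{sec:examples}, on which the proofs do not
depend, checks non-explosion in examples.

\subsection{Overview of the literature}
Stochastic modified equations for Euclidean SGD go back to Li, Tai and
E~\cite{LTE17,LTE19}, and the version with cylindrical noise to \cite{GKK}. The
usual proofs of order $2$ differentiate one of the two Markov semigroups. That
of the diffusion is used in \cite{LTE19,GKR,BDE}. That of the scheme is used in
the short proof of Feng, Li and Liu \cite{FLL}, which treats $\cC_b^6$ test
functions for SGD on $\R^d$ and for online PCA on the sphere.

Expanding around the deterministic flow is a known idea, in the tradition of
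Talay and Tubaro \cite{TT}. The closest precedents for our argument are
Euclidean. Feng, Gao, Li, Liu and Lu \cite{FGLLL} approximate SGD to order $2$,
for locally strongly convex objectives and $\cC^6$ test functions, by a
truncated series whose terms solve transport equations. Ankirchner and Perko
\cite{AP}, see also \cite{Per}, compute the linear term of the weak error for
the gradient flow and for several SDEs. Refined mean field approximations, as
in \cite{AG}, rest on the same principle. Our contribution is to use this
principle to remove the stochastic regularity theory from the theorem of
\cite{GKR}, with no additional derivatives of $g$ and no geometric bounds.

Estimates for higher derivatives of flows are commonly stated under curvature
bounds, see \cite[Section~3.1]{GKR} and \cite[Proposition~B.1]{Bth}. The formula
for the Lie derivative of a connection, on which our estimate is based, is
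classical \cite{Yano}. Controlling a family of connections by integrating its
time derivative is a familiar device in the study of Ricci flow.

\section{Uniform Retractions}\label{sec:retr}

In this section, we compare one step of RSGD with the gradient flow. For a
curve $\gamma$, we write $\gamma^{(1)}=\dot\gamma$ and
$\gamma^{(j+1)}=\frac{\nabla}{ds}\gamma^{(j)}$.

\begin{definition}
Let $m\in\{1,2\}$. A $\cC^{m+1}$-map $\retr:TM\to M$ is a \emph{uniform
retraction of order $m$} if there is a constant $C$ such that, for all $x\in M$
and $v\in T_xM$, the curve $\gamma_s=\retr_x(sv)$ satisfies
\[
 \gamma_0=x,\qquad\dot\gamma_0=v,\qquad
 |\gamma^{(j)}_s|\le C|v|^j\quad(s\ge0,\ 1\le j\le m+1),
\]
and, if $m=2$, also $\gamma_0^{(2)}=0$.
\end{definition}

This is \cite[Definition~2.1]{GKR}, where the bounds are written for unit
vectors; rescaling $s$ gives the form above. Order $2$ implies order $1$, and
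the exponential map has order $2$.

\begin{lemma}\label{lem:step}
Let $\retr$ be a uniform retraction of order $m$, let $V\in\fX_b^2$ and assume
that $\sup_x\E_\vartheta[|F(x,\xi)|^{m+1}]<\infty$. Then, for
$\varphi\in\cC_b^{m+1}$,
\begin{align}
 \|(Q-S_\eta)\varphi\|_0&\le C\eta^2\|\varphi\|_2
 &&\text{if }m=1,\label{eq:step1}\\
 \|(Q-S_\eta)\varphi-\eta^2A\varphi\|_0&\le C\eta^3\|\varphi\|_3
 &&\text{if }m=2.\label{eq:step2}
\end{align}
\end{lemma}

\begin{proof}
Let $\gamma_s=\retr_x(sv)$ and $h(s)=\varphi(\gamma_s)$. Then
$h'=d\varphi(\dot\gamma)$,
$h''=\nabla^2\varphi(\dot\gamma,\dot\gamma)+d\varphi(\gamma^{(2)})$ and, if
$m=2$,
\[
 h'''=\nabla^3\varphi(\dot\gamma,\dot\gamma,\dot\gamma)
 +3\nabla^2\varphi(\dot\gamma,\gamma^{(2)})+d\varphi(\gamma^{(3)}).
\]
Thus $|h^{(m+1)}|\le C|v|^{m+1}\|\varphi\|_{m+1}$. Next, the $j$-th derivative
of $s\mapsto S_s\varphi(x)$ is $S_sV^j\varphi(x)$, and
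$\|V^{m+1}\varphi\|_0\le C\|\varphi\|_{m+1}$. We apply Taylor's formula to both
functions, put $v=F(x,\xi)$ and average over $\xi$. For $m=2$ this gives
\begin{align*}
 Q\varphi&=\varphi+\eta V\varphi
 +\tfrac12\eta^2\,\E_\vartheta[\nabla^2\varphi(F,F)]+\cO(\eta^3\|\varphi\|_3),\\
 S_\eta\varphi&=\varphi+\eta V\varphi+\tfrac12\eta^2\,VV\varphi
 +\cO(\eta^3\|\varphi\|_3).
\end{align*}
For $m=1$, both $Q\varphi$ and $S_\eta\varphi$ equal
$\varphi+\eta V\varphi+\cO(\eta^2\|\varphi\|_2)$.
\end{proof}

\section{Order 1 Approximation}\label{sec:order1}

The following result is \cite[Theorem~3.1]{GKR} without its assumption of
bounded curvature.

\begin{theorem}\label{thm:order1}
Let $\retr$ be a uniform retraction of order $1$, let $\grad f\in\fX_b^2$ and
assume that $\sup_x\E_\vartheta[|\grad\tilde f(x,\xi)|^2]<\infty$. For every
$T\ge0$ there is a constant $C$ such that, for all $g\in\cC_b^2$ and $\eta>0$,
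\[
 \sup_{x\in M}\ \max_{0\le n\le T/\eta}
 \bigl|\E[g(Z_n^\eta(x))]-g(z_{n\eta}(x))\bigr|\le C\eta\|g\|_2 .
\]
\end{theorem}

We first estimate the flow and then sum the one-step errors.

\subsection{Flow of a vector field}
Let $V\in\fX_b^k$ with $k\ge2$. As $V$ is bounded and $M$ is complete, the flow
$(z_t)_{t\in\R}$ is a group of diffeomorphisms. By the local theory of ODEs,
$z_t(x)$ and its time derivative $V(z_t(x))$ are $\cC^k$ in $(t,x)$. This
justifies the differentiations below.

\begin{proposition}\label{prop:flow}
For every $T\ge0$ there is a constant $C$ such that
$\|S_t\varphi\|_k\le C\|\varphi\|_k$ for all $\varphi\in\cC_b^k$ and
$t\in[0,T]$.
\end{proposition}

\begin{proof}
Write $z_t^*$ for the pull-back of tensor fields and of connections, so that
$(z_t^*\nabla)(z_t^*\tau)=z_t^*(\nabla\tau)$. The difference of connections
$\Gamma_t:=z_t^*\nabla-\nabla$ is a tensor field, and
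\begin{equation}\label{eq:commute}
 \nabla(z_t^*\tau)=z_t^*(\nabla\tau)+\Gamma_t*z_t^*\tau ,
\end{equation}
where $*$ denotes a signed sum of contractions, one for each index of $\tau$.
The group property gives $\Gamma_{t+h}=\Gamma_t+z_t^*\Gamma_h$, hence
\begin{equation}\label{eq:Gamma}
 \Gamma_t=\int_0^tz_s^*K\,ds,\qquad K:=\partial_h\Gamma_h|_{h=0}.
\end{equation}
To compute $K$, let $u,v,w$ be smooth vector fields. Differentiate
$z_h^*(\nabla_uv)=\nabla_{z_h^*u}z_h^*v+\Gamma_h(z_h^*u,z_h^*v)$ at $h=0$ and
use that $\nabla$ is torsion-free:
\[
 K(u,v)=[V,\nabla_uv]-\nabla_{[V,u]}v-\nabla_u[V,v]
 =\nabla^2_{u,v}V+R(V,u)v .
\]
By the pair symmetry of the curvature tensor,
\[
 \langle R(V,u)v,w\rangle=\langle R(v,w)V,u\rangle
 =\langle\nabla^2_{v,w}V-\nabla^2_{w,v}V,u\rangle .
\]
So $K$ is a signed sum of three copies of $\nabla^2V$ with permuted indices,
and $\|K\|_{k-2}\le3\|V\|_k$.

We now show by induction on $j=0,\dots,k-1$ that
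\begin{equation}\label{eq:pullback}
 \|z_t^*\tau\|_j\le C\|\tau\|_j\qquad(0\le t\le T)
\end{equation}
for all $\cC^j$ tensor fields $\tau$, with a constant depending on the type of
$\tau$. The variational equation
$\frac{\nabla}{dt}Dz_t(v)=\nabla_{Dz_t(v)}V$ and Gronwall's inequality give
$|Dz_{\pm t}|\le e^{t\|V\|_1}$, which settles $j=0$. Suppose that
\eqref{eq:pullback} holds for some $j\le k-2$. Applying it to $K$ in
\eqref{eq:Gamma} yields $\|\Gamma_t\|_j\le C$. Applying it to $\nabla\tau$ and
$\tau$ in \eqref{eq:commute} then yields
$\|\nabla(z_t^*\tau)\|_j\le C\|\tau\|_{j+1}$, which completes the induction.

Since $d(S_t\varphi)=z_t^*d\varphi$, the proposition follows from
\eqref{eq:pullback} with $\tau=d\varphi$ and $j=k-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order1}}
For $t=n\eta\le T$ we have the telescoping sum
\begin{equation}\label{eq:telescope}
 Q^ng-S_tg=\sum_{i=0}^{n-1}Q^i(Q-S_\eta)S_{t-(i+1)\eta}\,g .
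\end{equation}
As $Q$ is a contraction, \eqref{eq:step1} and Proposition~\ref{prop:flow} bound
each of the $n\le T/\eta$ terms by $C\eta^2\|g\|_2$. \qed

\section{Duhamel's Formula for the Stochastic Modified Flow}\label{sec:SDE}

In this section, we derive the analogue of \eqref{eq:telescope} for the RSMF.
Let $F\in\tilde\fX_b^2$. As in \cite[Definition~4.1]{GKR}, a solution of
\eqref{eq:SDE} is a continuous adapted process started in $x$ such that, up to
its explosion time and for all smooth $\varphi$,
\[
 d\varphi(X_t)=L\varphi(X_t)\,dt
 +\sqrt\eta\int_\Xi\bar G\varphi(X_t,\xi)\,W(d\xi,dt),
\]
where $L\varphi:=B\varphi+\frac\eta2\E_\vartheta[\bar G\bar G\varphi]$. In
charts, this is an It\^o equation with locally Lipschitz coefficients, so the
classical local theory \cite{Elw,Hsu} defines $X$ uniquely up to explosion. The
RSMF is called \emph{complete} if, for every $x$, the explosion time is almost
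surely infinite.

Every $\cC^1$ vector field $Y$ satisfies
$YY\varphi=\nabla^2\varphi(Y,Y)+(\nabla_YY)\varphi$. We use this for $Y=\bar G$
and $Y=V$. Together with \eqref{eq:B}, $\bar G=F-V$ and $\E_\vartheta[F]=V$, it
gives
\begin{equation}\label{eq:generator}
\begin{split}
 L\varphi&=V\varphi+\tfrac\eta2\bigl(\E_\vartheta[\nabla^2\varphi(\bar G,\bar G)]
 -(\nabla_VV)\varphi\bigr)\\
 &=V\varphi+\tfrac\eta2\bigl(\E_\vartheta[\nabla^2\varphi(F,F)]
 -\nabla^2\varphi(V,V)-(\nabla_VV)\varphi\bigr)\\
 &=V\varphi+\eta A\varphi .
\end{split}
\end{equation}

\begin{lemma}\label{lem:duhamel}
Let $F\in\tilde\fX_b^2$ and let the RSMF be complete. For $\varphi\in\cC_b^2$
and $t\in[0,T]$ we have, pointwise on $M$,
\begin{equation}\label{eq:duhamel}
 P_t\varphi-S_t\varphi=\eta\int_0^tP_sAS_{t-s}\varphi\,ds .
\end{equation}
In particular, $\|P_t\varphi-S_t\varphi\|_0\le C\eta\|\varphi\|_2$.
\end{lemma}

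\begin{proof}
The function $u_s:=S_{t-s}\varphi$ is jointly $\cC^2$ and solves
$\partial_su_s=-Vu_s$. By \eqref{eq:generator}, $(\partial_s+L)u_s=\eta Au_s$.
It\^o's formula therefore shows that
\[
 u_s(X_s)-\eta\int_0^sAu_r(X_r)\,dr,\qquad 0\le s\le t,
\]
is a local martingale. It is bounded, because
$\|Au_r\|_0\le C\|u_r\|_2\le C\|\varphi\|_2$ by Proposition~\ref{prop:flow}.
Equating its expectations at $s=0$ and $s=t$ proves both claims.
\end{proof}

\section{Order 2 Approximation}\label{sec:order2}

We come to the main theorem.

\begin{theorem}\label{thm:order2}
Let $\retr$ be a uniform retraction of order $2$, let
$\grad\tilde f\in\tilde\fX_b^2$ and $\grad f\in\fX_b^4$, and assume that
$\sup_x\E_\vartheta[|\grad\tilde f(x,\xi)|^3]<\infty$. For every $T\ge0$ there
is a constant $C$ such that, for all $g\in\cC_b^4$ and all $\eta>0$ for which
the RSMF is complete,
\[
 \sup_{x\in M}\ \max_{0\le n\le T/\eta}
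 \bigl|\E[g(Z_n^\eta(x))]-\E[g(X_{n\eta}^\eta(x))]\bigr|\le C\eta^2\|g\|_4 .
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem~5.1]{GKR}. That theorem has the same conditions on
$\retr$, on $g$ and on the third moment. It further assumes that
$\grad\tilde f\in\tilde\fX_b^5$ and that $M$ has \emph{regularity $4$}. The
latter means that every Stratonovich equation with drift in $\fX_b^4$ and noise
coefficient in $\tilde\fX_b^5$ (i) is complete and (ii) has a semigroup obeying
uniform $\cC_b^4$ bounds. If $F\in\tilde\fX_b^5$, then \eqref{eq:moments} gives
$V\in\fX_b^5$, $\bar G\in\tilde\fX_b^5$ and $B\in\fX_b^4$. So (i) makes the
RSMF complete for every $\eta$. Condition (ii) is not needed.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:order2}]
We may assume that $\|g\|_4\le1$. Fix $t=n\eta\le T$ and set
\[
 a_s:=AS_{t-s}g,\qquad 0\le s\le t .
\]
By \eqref{eq:moments} we have $\|\E_\vartheta[F\otimes F]\|_2<\infty$. Hence
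\eqref{eq:A} and the product rule give $\|A\varphi\|_j\le C\|\varphi\|_{j+2}$
for $j=0,2$. Moreover,
$S_{t-s}g-S_{t-r}g=\int_s^rS_{t-\sigma}Vg\,d\sigma$. Thus
Proposition~\ref{prop:flow}, with $k=4$ and $k=2$ respectively, yields
\begin{equation}\label{eq:a}
 \|a_s\|_2\le C\qquad\text{and}\qquad\|a_s-a_r\|_0\le C|s-r| .
\end{equation}

By \eqref{eq:step2}, Proposition~\ref{prop:flow} and the second bound in
\eqref{eq:a},
\[
 (Q-S_\eta)S_{t-(i+1)\eta}\,g=\eta^2a_{(i+1)\eta}+\cO(\eta^3)
 =\eta\int_{i\eta}^{(i+1)\eta}a_s\,ds+\cO(\eta^3)
\]
for $0\le i<n$. Insert this into \eqref{eq:telescope} and subtract
\eqref{eq:duhamel} with $\varphi=g$. The terms $S_tg$ cancel, and we are left
with
\begin{equation}\label{eq:key}
 Q^ng-P_tg=\eta\sum_{i=0}^{n-1}\int_{i\eta}^{(i+1)\eta}(Q^i-P_s)a_s\,ds
 +\cO(\eta^2).
\end{equation}
For $s\in[i\eta,(i+1)\eta]$, split the integrand as
\[
 (Q^i-P_s)a_s=(Q^i-S_{i\eta})a_s+(S_{i\eta}-S_s)a_s+(S_s-P_s)a_s .
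\]
Each term is bounded by $C\eta\|a_s\|_2$: the first by
Theorem~\ref{thm:order1}, the second because it is at most $\eta\|Va_s\|_0$,
and the third by Lemma~\ref{lem:duhamel}. Since $\|a_s\|_2\le C$, the
right-hand side of \eqref{eq:key} is $\cO(\eta^2)$.
\end{proof}

\section{Examples}\label{sec:examples}

To use Theorem~\ref{thm:order2} on a given manifold, one has to exclude
explosion. Khasminskii's test \cite{Kha} suffices for all manifolds discussed
in \cite{GKR}. Let $F\in\tilde\fX_b^2$, and suppose that a $\cC^2$ function
$\rho\ge1$ has compact sublevel sets and satisfies
\begin{equation}\label{eq:rho}
 |\nabla\rho|+|\nabla^2\rho|\le C\rho .
\end{equation}
By \eqref{eq:generator}, $L\rho\le c\rho$ for some $c=c(\eta)>0$. So
$e^{-ct}\rho(X_t)$, stopped at the first time $\sigma_N$ at which
$\rho(X)\ge N$, is a supermartingale. Hence
$\mathbb P(\sigma_N\le t)\le e^{ct}\rho(x)/N\to0$ as $N\to\infty$, and the RSMF
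is complete for every $\eta$.

\subsection{Principal component analysis and weight normalization}
On compact manifolds, including the Stiefel and Grassmann manifolds, take
$\rho=1$. On the product of a compact manifold with $\R^m$, take
$\rho(p,y)=1+|y|^2$.

\subsection{Hyperbolic space and normal distributions}
On $\mathbb H^d$, the function $\rho=\cosh\operatorname{dist}(o,\cdot)$, with
$o$ a fixed point, satisfies $|\nabla\rho|\le\rho$ and
$\nabla^2\rho=\rho\,\langle\cdot,\cdot\rangle$. The univariate normal
distributions with the Fisher metric form a rescaled hyperbolic plane. So the
order $2$ approximation holds in both cases; it was left open in
\cite[Sections~6.3 and~6.4]{GKR}.

\subsection{Manifolds of bounded curvature}
By a theorem of Tam \cite{Tam}, a complete non-compact manifold of bounded
curvature carries a smooth function $\rho\ge1+\operatorname{dist}(o,\cdot)$
with bounded gradient and Hessian, so that \eqref{eq:rho} holds. This covers
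the embedded manifolds for which regularity $4$ is verified in
\cite[Section~4.1]{GKR}. Their second fundamental form is bounded, and by the
Gauss equation so is their curvature.

\appendix

\section{Notation}\label{sec:notation}

The manifold $M$ is smooth and $\nabla$ is its Levi-Civita connection. Vector
fields act on functions by $Y\varphi=d\varphi(Y)$. We write
$\nabla^2_{u,v}=\nabla_u\nabla_v-\nabla_{\nabla_uv}$, and
$R(u,v)=\nabla^2_{u,v}-\nabla^2_{v,u}$ is the curvature tensor. For a $\cC^k$
tensor field $\tau$, with $|\cdot|$ the pointwise operator norm, let
\[
 \|\tau\|_k:=\max_{0\le j\le k}\ \sup_{x\in M}|\nabla^j\tau(x)| .
\]
The functions and vector fields for which this norm is finite form the spaces
$\cC_b^k$ and $\fX_b^k$. We also write $\|\cdot\|_0$ for the supremum norm of
an arbitrary bounded function.

Following \cite{GKR}, $\tilde\fX_b^k$ consists of the random vector fields
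$Y(x,\xi)$ that are $\cC^k$ in $x$ for $\vartheta$-almost every $\xi$ and
satisfy, for $0\le j\le k$ and some neighborhood $U$ of each point,
\[
 \sup_{x\in M}\E_\vartheta\bigl[|\nabla^jY(x,\xi)|^2\bigr]<\infty,\qquad
 \E_\vartheta\Bigl[\sup_{x\in U}|\nabla^jY(x,\xi)|^2\Bigr]<\infty .
\]
The second condition permits differentiation under the expectation. The first
one, the product rule and the Cauchy--Schwarz inequality then show that, for
$k\ge1$ and $Y\in\tilde\fX_b^k$,
\begin{equation}\label{eq:moments}
 \|\E_\vartheta[Y]\|_k+\|\E_\vartheta[Y\otimes Y]\|_k
 +\|\E_\vartheta[\nabla_YY]\|_{k-1}<\infty .
\end{equation}

Constants $C$ may change from line to line. They depend on $T$, $\dim M$ and
the assumed bounds for $\retr$, $F$ and $V$, but not on $\eta$, $n$, $x$ or the
test function. By $\cO(b)$ we denote a function whose supremum norm is at most
$Cb$.

\begin{thebibliography}{99}

\bibitem{AG} S.~Allmeier and N.~Gast, \emph{Mean field and refined mean field
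approximations for heterogeneous systems: it works!}, arXiv:2111.01594.

\bibitem{AP} S.~Ankirchner and S.~Perko, \emph{A comparison of continuous-time
approximations to stochastic gradient descent}, J. Mach. Learn. Res.
\textbf{25} (2024), no.~13, 1--55.

\bibitem{Bon13} S.~Bonnabel, \emph{Stochastic gradient descent on Riemannian
manifolds}, IEEE Trans. Automat. Control \textbf{58} (2013), 2217--2229.

\bibitem{Bth} Y.~Bonthonneau, \emph{Long time quantum evolution of
observables}, arXiv:1411.5083.

\bibitem{BDE} C.-E.~Br\'ehier, M.~Dambrine and N.~En-Nebbazi, \emph{Error
analysis for stochastic gradient optimization schemes using modified
equations}, arXiv:2411.05538.

\bibitem{Elw} K.~D.~Elworthy, \emph{Stochastic Differential Equations on
Manifolds}, Cambridge University Press, 1982.

\bibitem{FGLLL} Y.~Feng, T.~Gao, L.~Li, J.-G.~Liu and Y.~Lu,
\emph{Uniform-in-time weak error analysis for stochastic gradient descent
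algorithms via diffusion approximation}, Commun. Math. Sci. \textbf{18} (2020);
arXiv:1902.00635.

\bibitem{FLL} Y.~Feng, L.~Li and J.-G.~Liu, \emph{Semi-groups of stochastic
gradient descent and online principal component analysis: properties and
diffusion approximations}, Commun. Math. Sci. \textbf{16} (2018);
arXiv:1712.06509.

\bibitem{GKK} B.~Gess, S.~Kassing and V.~Konarovskyi, \emph{Stochastic modified
flows, mean-field limits and dynamics of stochastic gradient descent},
arXiv:2302.07125.

\bibitem{GKR} B.~Gess, S.~Kassing and N.~Rana, \emph{Stochastic modified flows
for Riemannian stochastic gradient descent}, arXiv:2402.03467.

\bibitem{Hsu} E.~P.~Hsu, \emph{Stochastic Analysis on Manifolds}, American
Mathematical Society, 2002.

\bibitem{Kha} R.~Khasminskii, \emph{Stochastic Stability of Differential
Equations}, 2nd ed., Springer, 2012.

\bibitem{LTE17} Q.~Li, C.~Tai and W.~E, \emph{Stochastic modified equations and
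adaptive stochastic gradient algorithms}, Proc. ICML 2017, 2101--2110.

\bibitem{LTE19} Q.~Li, C.~Tai and W.~E, \emph{Stochastic modified equations and
dynamics of stochastic gradient algorithms I: mathematical foundations},
J. Mach. Learn. Res. \textbf{20} (2019); arXiv:1811.01558.

\bibitem{Per} S.~Perko, \emph{Modified equations for stochastic optimization},
dissertation, Universit\"at Jena; arXiv:2511.20322.

\bibitem{TT} D.~Talay and L.~Tubaro, \emph{Expansion of the global error for
numerical schemes solving stochastic differential equations}, Stochastic Anal.
Appl. \textbf{8} (1990), 483--509.

\bibitem{Tam} L.-F.~Tam, \emph{Exhaustion functions on complete manifolds},
in: Recent Advances in Geometric Analysis, Adv. Lect. Math. \textbf{11},
International Press, 2010, 211--215.

\bibitem{Yano} K.~Yano, \emph{The Theory of Lie Derivatives and Its
Applications}, North-Holland, 1957.

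\end{thebibliography}

\end{document}
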